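\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\A}{\mathcal A}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Lc}{\mathcal L}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Variable Selection at the Uncontaminated Threshold\\ under Oblivious Outliers and Leverage Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fraction $\varepsilon$ of arbitrary outliers can conceal any regression coefficient smaller than a multiple of $\varepsilon$, however large the sample. We show that this obstruction disappears in high dimensions when the outliers are independent of the positions of the active predictors. For a Gaussian single index model with unknown link and arbitrary noise, we give a polynomial-time procedure that tolerates a constant fraction of such outliers, arbitrary in both predictors and response. With $s$ randomly placed active predictors and $s^3n\log p=o(p)$, it recovers the active set exactly once the smallest coefficient exceeds a multiple of $\sqrt{\log p/n}$. This is the optimal order for uncontaminated data. For two active predictors, a matching lower bound shows that the cost of contamination falls from $\varepsilon$ to $p^{-1/2}$, up to logarithms.
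\end{abstract}

\section{Introduction}\label{sec:intro}
Variable selection depends on detecting small coefficients, and these are the ones that outliers most easily disturb. In a single index model, the response depends on $p$ predictors through one combination $\beta^\top X$, and the aim is to locate the $s$ nonzero entries of $\beta$ from $n$ observations. With clean Gaussian data, the smallest coefficient that permits exact recovery in the linear model is of order $\sqrt{\log p/n}$ \cite{W09}. Sliced inverse regression attains the corresponding sample size $s\log p$ without knowing the link \cite{NLL16}.

Soale, Lukman and Ali \cite{SLA26} seek the same kind of recovery when a fixed share of the sample consists of response outliers and leverage points. They combine penalized local median regression with a sparse rank-one approximation, and report good results at 5\% contamination. Their theory assumes that every observation follows the median model, and it requires $nh^{p+2}\to\infty$ for a vanishing bandwidth $h$. It leaves open whether exact selection can survive a constant fraction of gross errors when $p\gg n$.

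The existing theory is discouraging. In Huber's model \cite{H64}, the minimax error of sparse regression contains a term of order $\varepsilon$ that no sample size removes \cite{CGR18,G20}. The support recovery guarantee in \cite{CCM13} allows only a vanishing fraction of outliers. Efficient estimators that allow a constant fraction use about $s^2$ observations \cite{BDLS17,LSLC20}, and there is evidence that this is necessary \cite{BB20}. For nonmonotone index models, the recent estimator of \cite{DCB26} has an error bound of order $\sqrt\varepsilon$. Even if only responses are corrupted, efficient statistical query algorithms cannot improve on the order $\varepsilon$ \cite{DGKPX26}. Efficient and consistent estimation is known when the corruption is added to the responses independently of the design \cite{BJKK17,DNS21,DLN21}. Those results allow a large fraction of outliers, but no corrupted predictors.

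In this paper, we show that both the error $\varepsilon$ and the sample size $s^2$ require outliers that are adapted to the location of the signal. We place the active predictors at random and let the outliers be arbitrary points chosen without knowledge of that placement. A polynomial-time procedure, \emph{control-balanced sliced selection} (cbSS), then recovers the active set at the uncontaminated threshold. Thus any given set of outliers can do harm at only a vanishing fraction of the possible placements. To our knowledge, this is the first exact selection result at that threshold with a constant fraction of leverage points.

Several ingredients are borrowed. The two moments that we use come from inverse regression \cite{L91,CW91}. Reweighting under convex constraints is standard in robust estimation \cite{DKK19}, and inactive variables serve as negative controls in genomics \cite{GS12}. The passage from sampled to unsampled constraints follows \cite{BEHW87,CC05}, and the analysis of stationary points is in the spirit of \cite{LW15}. Random supports appear in \cite{CP09}, and a permutation hidden from the adversary is a classical device in coding theory \cite{Lip94}.

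Section~\ref{sec:case} motivates the contamination model. Sections~\ref{sec:pop} and \ref{sec:sample} describe the method for the population and for a sample. Section~\ref{sec:theory} states the upper and lower bounds, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

For a vector $v$ and a set $B$, we write $v_B$ for $v$ with the entries outside $B$ set to zero. The symbol $\I$ denotes an indicator, and $c,C$ are positive constants whose values may change.

\section{The Case for Oblivious Contamination}\label{sec:case}
The clean observations are independent copies of $(X,Y)$, where
\begin{equation}\label{eq:model}
X\sim N_p(0,\Sigma),\qquad Z=\frac{\beta^\top X}{(\beta^\top\Sigma\beta)^{1/2}},\qquad Y=F(Z,e).
\end{equation}
The noise $e$ is independent of $X$. The function $F$ and the law of $e$ are unknown, and no moments of $Y$ are assumed. An occasional Cauchy error is therefore part of the clean model. We take $\|\beta\|_2=1$ and write $\A=\{j:\beta_j\ne0\}$.

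The usual lower bound moves one small coefficient to another column. This changes the law of $(X,Y)$ only slightly, and outliers can make up the difference. To do so, however, they must follow the true index, including its large coefficients. A mislabeled specimen or a failed batch has no evident reason to single out the few relevant genes among thousands. The simulations of \cite{SLA26} suggest a way to express this, since they permute the coordinates of $\beta$ at random. We make that permutation part of the model.

\begin{assumption}\label{ass:obl}
Let $b\in\R^s$ be an unknown unit vector with nonzero entries. The \emph{placement} $a=(a_1,\ldots,a_s)$ is a uniformly random sequence of distinct indices, $\beta_{a_l}=b_l$, and the other entries of $\beta$ vanish. Of the $n$ clean observations, at most $\varepsilon n$ are replaced by arbitrary points of $\R^p\times\R$. The replaced rows and their new values may be any function of the $n$ clean responses and of independent randomness.
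\end{assumption}

We call such outliers \emph{oblivious}. They may be designed with knowledge of $b$, $F$, $\Sigma$ and the procedure, and they need not be independent of one another. They can bias every marginal statistic at once. They can follow an index model of their own, so that inactive predictors resemble weak active ones although no single row stands out. They can even attach a spurious partner to every column, so that some partner is in place wherever the signal falls. Removing conspicuous rows is therefore not enough.

\section{Active set selection via two slices}\label{sec:pop}
The procedure uses the response only through two sets $H_1,H_2\subset\R$. Like the slices in inverse regression, they are inputs.

\begin{assumption}\label{ass:slice}
The matrix $\Sigma$ is known and has eigenvalues in $[1/K,K]$. For a known $\kappa_0>0$,
\[
\gamma_1=\E\{Z\,\I(Y\in H_1)\}\ge\kappa_0,\qquad
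\gamma_2=\E\{(1-Z^2)\,\I(Y\in H_2)\}\ge\kappa_0 .
\]
\end{assumption}

\noindent Suitable sets exist exactly when $\E(Z\mid Y)$ and $\E(Z^2\mid Y)$ are both nonconstant, so the link need not be monotone. For an odd increasing link with Gaussian or Cauchy noise, $H_1$ can be the half-line above the median of $Y$, and $H_2$ any bounded interval centered there. Even links are excluded. For them, statistical query bounds call for about $s^2$ observations even with clean data \cite{CWLYW}.

Correlation is removed by adding noise, as in \cite{LF21}. We replace each predictor vector $x$ by
\begin{equation}\label{eq:white}
K^{-1/2}(\Sigma^{-1}x+\xi),\qquad \xi\sim N_p(0,KI-\Sigma^{-1}).
\end{equation}
The clean data then follow a single index model with covariance $I$ and the same $\beta$.

To see the idea, let $\Sigma=I$. Suppose for the moment that the active coordinates of an outlier are standard normal and independent of its other coordinates and its response. Under the contaminated law, put $\theta=\E\{X\I(Y\in H_1)\}$, $V=\E\{XX^\top\I(Y\in H_2)\}$ and $m=\Pr(Y\in H_2)$. Then
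\begin{equation}\label{eq:pop}
\theta_\A=(1-\varepsilon)\gamma_1\beta,\qquad
V\theta_\A=\{m-(1-\varepsilon)\gamma_2\}\theta_\A,\qquad
V\succeq(m-\varepsilon)I-\gamma_2\beta\beta^\top .
\end{equation}
The support of $\theta$ contains $\A$, along with predictors supplied by the outliers. The second identity separates the two kinds, because the spurious predictors do not interact with the true index. The third shows that outliers cannot imitate its deficit in second moment.

Actual outliers need not have the supposed property. We enforce its consequences on randomly chosen control columns, which are inactive with high probability. The outliers cannot distinguish the active columns from the controls, so the consequences carry over to $\A$.

\section{Sample-level estimation}\label{sec:sample}
Let $\delta>0$ be a small tuning constant, and put
\[
\kappa=\frac{\kappa_0}{2K^2},\qquad \tau=4\sqrt{\frac{\log p}{n}},\qquad
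\rho=\Big(\frac{n\log p}{p}\Big)^{1/3},\qquad N=\lceil\rho p\rceil .
\]

\paragraph{Grouping.}
Apply \eqref{eq:white}, call the resulting rows $x_i$, and discard those with $\|x_i\|_\infty>p$. For each remaining row toss a fair coin $g\in\{1,2\}$, and put the row in the group $R_g$ if $y_i\in H_g$. Let $m_g=|R_g|/n$. For weights $\omega_i\in[0,1]$, define
\[
\theta(\omega)=\frac1n\sum_{i\in R_1}\omega_ix_i,\qquad
V_g(\omega)=\frac1n\sum_{i\in R_g}\omega_ix_ix_i^\top .
\]
Let $M_{g,k}$ be the $k$th column of $V_g$ with its $k$th entry set to zero.

\paragraph{Balancing.}
Draw two lists $J,J'$, each of $N$ independent uniform indices from $\{1,\ldots,p\}$. The indices that appear form the control set $\Cc$. Write $\E_J$ for the average over $j$ in the list $J$, and put $\|v\|_{\psi_2}=\inf\{c>0:\E_J\exp(v_j^2/c^2)\le2\}$. Let $t_j$ be $\theta_j(\omega)/\tau$ clipped to $[-1,1]$. Define the seminorms
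\[
\tn{v}_1=\max\big\{\sqrt n\,\|v\|_{\psi_2},\ n|\E_Jv_j|\big\},\qquad
\tn{v}_2=\max\big\{\tn{v}_1,\ n|\E_Jt_jv_j|\big\}.
\]
Choose the weights so that, for $g=1,2$ and all $k\in\Cc$,
\begin{equation}\label{eq:weights}
\sum_{i\in R_g}(1-\omega_i)\le\delta n,\qquad
(V_g)_{kk}-m_g\le\delta,\qquad
\tn{M_{g,k}}_g\le20,\qquad |\theta_k|\le\tau .
\end{equation}
The weights on $R_1$ are found first, which fixes $t$. Both problems are then convex.

\paragraph{Screening.}
With $\theta=\theta(\omega)$, the candidates are
\[
S=\{k\notin\Cc:\ |\theta_k|\ge\tau/\delta,\ \ \tn{M_{2,k}}_2\le30\}.
\]
The second requirement removes columns that the outliers have tied to the controls. Let $\mathcal B$ be the box of vectors $w$ that vanish outside $S$ and have $w_k=z_k\theta_k$, $0\le z_k\le1$, for $k\in S$.

\paragraph{Pilot direction.}
Let $u(\omega')$ be $\theta(\omega')$ soft-thresholded at $\tau$, with its control coordinates set to zero. Minimize $\|u(\omega')\|_2$ over $0\le\omega'\le\omega$ subject to $\sum_{i\in R_1}(\omega_i-\omega_i')\le\delta n$, and call the resulting vector $u$. Let $w_0$ be the Euclidean projection of $u$ on $\mathcal B$, and put $\bar w=w_0/\|w_0\|_2$.

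\paragraph{Pruning.}
On the polytope $\mathcal W=\{w\in\mathcal B:\theta^\top w\le1\}$, consider
\begin{equation}\label{eq:obj}
\Lc(w)=\frac12w^\top V_2w-\frac12\Big(m_2-\frac\kappa2\Big)\|w\|_2^2+\frac\kappa4\theta^\top w+\frac12\{\bar w^\top(w-w_0)\}^2 .
\end{equation}
Find any $\hat w\in\mathcal W$ that is approximately stationary, in the sense that
\begin{equation}\label{eq:stat}
\max_{w\in\mathcal W}\nabla\Lc(\hat w)^\top(\hat w-w)\le1/n .
\end{equation}
Return $\widehat\A=\{k\in S:\hat w_k/\theta_k>1/2\}$ and $\hat\beta=\theta_{\widehat\A}/\|\theta_{\widehat\A}\|_2$.

\subsection{Implementation issues}\label{sec:impl}
We apply the ellipsoid method to \eqref{eq:weights} with the right-hand sides multiplied by $3/4$, and round the weights to multiples of $p^{-4}$. Changing each weight by at most $p^{-4}$ changes the entries of $\theta$ and $V_g$ by at most $p^{-2}$. Hence, for $n\le p$ and large $p$, this takes polynomial time and yields \eqref{eq:weights} whenever the system is feasible with its right-hand sides halved. The solver is deterministic and receives only the coefficients of the constraints, with the controls sorted. If it fails, we set the weights to zero. If any step fails or is undefined, we return the empty set.

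The pilot is a convex quadratic program. The objective \eqref{eq:obj} need not be convex, but its Hessian has norm $O(p^3)$ and $\mathcal W$ lies in the unit ball. While \eqref{eq:stat} fails, a Frank--Wolfe step therefore lowers $\Lc$ by at least $c/(n^2p^3)$. So \eqref{eq:stat} is reached after polynomially many steps. The procedure does not use $s$, $b$ or $F$.

\section{Theoretical properties}\label{sec:theory}
Write $b_{\min}=\min_l|b_l|$. Two further conditions are used.
\begin{itemize}
\item[(C1)] The contamination fraction satisfies $\varepsilon\le\delta/2$.
\item[(C2)] The smallest coefficient satisfies $b_{\min}\ge\dfrac{8}{\kappa\delta}\sqrt{\dfrac{\log p}{n}}$.
\end{itemize}
Since $\delta$ is a constant, (C1) permits a fixed fraction of outliers, while (C2) permits coefficients that tend to zero.

\subsection{Exact support recovery}

\begin{theorem}\label{thm:main}
There are constants $\delta,C>0$, depending only on $\kappa_0$ and $K$, such that the following holds. Under Assumptions \ref{ass:obl}--\ref{ass:slice} and Conditions \textup{(C1)--(C2)}, the cbSS procedure satisfies
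\[
\widehat\A=\A\qquad\text{and}\qquad\|\hat\beta-\beta\|_2\le C\sqrt{\frac{s\log p}{n}}
\]
with probability at least $1-Cs\,(n\log p/p)^{1/3}$.
\end{theorem}

\noindent Selection is thus consistent when $s^3n\log p=o(p)$. Neither the threshold nor the error bound contains a term in $\varepsilon$. For coefficients of comparable size, a sample of order $s\log p$ suffices.

\begin{remark}
The theorem has a reading without a prior. Fix any set of at most $\varepsilon n$ outliers. By Markov's inequality, the placements at which cbSS fails with probability above $\alpha$ form a fraction at most $Cs\rho/\alpha$ of all placements.
\end{remark}

\subsection{Optimality of the threshold}

\begin{theorem}\label{thm:lower}
Let $\Sigma=I$ and $Y=\tanh(Z)+e$ with $e$ standard Cauchy. Let the placement be uniform, let $s\le\sqrt p$, and fix $\varepsilon\in(0,1/2)$. There is an absolute constant $c>0$ such that, as $n,p\to\infty$, every selector has $\Pr(\widehat\A=\A)\le1/2+o(1)$ in each of the following cases.
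\begin{itemize}
\item[(a)] There are no outliers, and $b_{\min}\le c\sqrt{\log p/n}$.
\item[(b)] At most $\varepsilon n$ suitable outliers depend on the placement, and $b_{\min}\le c\varepsilon$.
\item[(c)] At most $\varepsilon n$ suitable outliers are oblivious, $s=2$, and $b_{\min}\le c\varepsilon/\{\sqrt p\,\log(np)\}$.
\end{itemize}
\end{theorem}

\noindent This model satisfies Assumption \ref{ass:slice} with $H_1=(0,\infty)$ and $H_2=[-1,1]$. Parts (a) and (b) use the standard arguments of \cite{W09} and \cite{CGR18}. They show that (C2) has the optimal order and that ob\-liv\-ious\-ness cannot be dropped. Part (c) shows that high dimension is also essential.

\begin{remark}
Let $s=2$ and fix $\varepsilon\le\delta/4$. A random subset of $\min\{n,\lfloor p/\log^2p\rfloor\}$ rows satisfies (C1) with probability tending to one. Applied to it, Theorem \ref{thm:main} gives consistent selection when
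\[
b_{\min}\ge C\Big\{\sqrt{\log p/n}+(\log p)^{3/2}/\sqrt p\Big\}.
\]
For $n$ polynomial in $p$, parts (a) and (c) match this up to logarithms. The threshold is therefore $n^{-1/2}+p^{-1/2}$ under oblivious contamination, whereas it is at least of order $n^{-1/2}+\varepsilon$ under unrestricted contamination.
\end{remark}

\section{Conclusion}\label{sec:conc}
In high dimensions, a constant fraction of response outliers and leverage points costs only a constant factor in exact variable selection, provided that they are independent of the location of the signal. Balancing on control columns keeps the outliers from masking active predictors. Interaction with the true index then exposes the predictors that they fabricate.

The result assumes Gaussian predictors with known covariance, a small constant $\varepsilon$, and a response that depends on the predictors only through the index. It does not cover leverage points whose responses are generated from the true index, as in the predictor contamination of \cite{SLA26}. The constants are not optimized, and no numerical study has been carried out. Unknown covariance and the best dependence on $s$ in the dimension condition remain open.

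\appendix
\section*{Appendix of Proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]\quad\\
The constants in $C$ and $O(\cdot)$ depend only on $\kappa$, and $\delta$ is taken small in terms of $\kappa$. Condition (C2) reads $b_{\min}\ge2\tau/(\kappa\delta)$, so
\begin{equation}\label{eq:small}
\tau\le\delta|b_l|/2\ \text{ for all }l,\qquad \tau\|\beta\|_1\le\delta,\qquad s\le n .
\end{equation}
We may assume that $s\rho$ is below a small constant, since otherwise there is nothing to prove. As $\rho p=n\log p/\rho^2$, we have $\max(n\log p,\,s^2,\,1/\rho)\le N\le p$. We will exclude a bounded number of events, each of probability $O(s\rho)$.

\medskip\noindent\emph{Step 1: a reference sample that is independent of the placement.}
Fix $a$. After \eqref{eq:white}, a clean predictor $x$ is $N_p(0,I)$, and its covariance with $Z$ is $r\beta$, where $r=(K\beta^\top\Sigma\beta)^{-1/2}\in[1/K,1]$. Hence $U=\beta^\top x$ equals $rZ+\sqrt{1-r^2}\,Z'$ for an independent standard normal $Z'$. The part of $x$ orthogonal to $\beta$ is independent of $(U,Y)$. It follows that
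\[
\kappa_1=\tfrac12\E\{U\I(Y\in H_1)\}=\tfrac12r\gamma_1,\qquad
\kappa_2=\tfrac12\E\{(1-U^2)\I(Y\in H_2)\}=\tfrac12r^2\gamma_2
\]
both lie in $[\kappa,1/2]$.

We may therefore generate the clean rows as follows. Let $G_1,\ldots,G_n$ be independent $N_p(0,I)$ vectors, independent of $a$, the pairs $(U_i,Y_i)$, the contamination and the coins. Put
\[
\zeta_i=\beta^\top G_i,\qquad d_i=U_i-\zeta_i,\qquad x_i=G_i+d_i\beta .
\]
Except with probability $O(1/p)$, all entries of the $G_i$ and of the clean $x_i$ are at most $p$ in absolute value. We thus analyze the procedure with no clean row discarded. Let $I_g$ be the set of clean rows in $R_g$.

The \emph{reference sample} has the same groups and outliers as the real one, with $G_i$ in place of each clean $x_i$. Its statistics carry a superscript $0$. The law of the responses does not depend on $a$, so by Assumption \ref{ass:obl} the reference sample is independent of $a$. The two samples agree outside the columns $\A$.

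From now on, $\omega$ and $t$ are computed from the reference sample. Except with probability $2sN/p=O(s\rho)$, we have $\A\cap\Cc=\emptyset$. On that event the real sample gives the same weights and the same seminorms.

\medskip\noindent\emph{Step 2: the weights exist.}
Let $\mu_j$ be the fraction of entries of $J$ equal to $j$. The variable $\sum_j\mu_j^2-1/N$ is nonnegative with mean at most $1/p$. So $\sum_j\mu_j^2\le2/N$ except with probability $N/p$. Fix such a $J$, and fix $t$. If $v$ has independent centered Gaussian entries with variances at most $3/n$, then
\begin{equation}\label{eq:gauss}
\Pr(\tn{v}_g>10)\le C/N^2 .
\end{equation}
Indeed, the variables $\exp(nv_j^2/100)$ have means below $1.1$ and bounded fourth moments. Their $\mu$-weighted average thus exceeds $2$ with probability at most $C(\sum_j\mu_j^2)^2$. Each of the two linear averages has variance at most $6/(nN)$. It exceeds $10/n$ in absolute value with probability at most $2e^{-8N/n}\le2p^{-8}$.

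Now give weight one to the clean rows and zero to the outliers. The first constraint in \eqref{eq:weights} holds with $\delta n/2$, by (C1). By chi-square and Gaussian tails and \eqref{eq:small}, the second and fourth hold with $\delta/2$ and $\tau/2$ for all $k$, except with probability $O(1/p)$. Given a column $k$ that satisfies the second constraint, the entries of $M^0_{g,k}$ are independent centered Gaussians with variances at most $2/n$. For $g=2$ this remains true given $t$, which depends only on group 1 and the lists. By \eqref{eq:gauss}, the third constraint holds with $10$ for all $k\in\Cc$, except with probability $O(1/N)$.

By Section~\ref{sec:impl}, the computed $\omega$ satisfies \eqref{eq:weights} for the reference sample. It lies in a fixed grid with at most $e^{5n\log p}$ points.

\medskip\noindent\emph{Step 3: the constraints hold for most columns.}
Fix the reference sample and $J$. For a grid point $\omega$, call a column $k$ \emph{regular} if it satisfies the last three constraints in \eqref{eq:weights}, for both groups, in the reference sample. If more than $6\rho^2p$ columns are irregular, then $J'$ misses them all with probability at most $e^{-6\rho^2N}\le e^{-6n\log p}$. A union bound over the grid shows that the computed $\omega$ has at most $6\rho^2p$ irregular columns, except with probability $1/p$. The placement is independent of this set. Hence, except with probability $O(s\rho)$,
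\begin{equation}\label{eq:regular}
|\theta^0_k|\le\tau,\qquad (V_g^0)_{kk}\le m_g+\delta,\qquad \tn{M^0_{2,k}}_2\le20\qquad(k\in\A,\ g=1,2).
\end{equation}
Also, $D(\omega)=\{k:|\theta_k^0(\omega)|>\tau\}$ has at most $6\rho^2p$ elements.

\medskip\noindent\emph{Step 4: most placements are balanced.}
Fix the reference sample. Let $\omega$ be a grid point, let $P\subset D(\omega)$, and let $C_1$ be a large absolute constant. Call a sequence of indices $(j_1,\ldots,j_s)$ \emph{balanced} for $(\omega,P)$ if
\begin{equation}\label{eq:bal}
\begin{aligned}
\Big|\sum_lb_l(M^0_{1,k})_{j_l}\Big|&\le C_1\tau&&\text{for }k\in\{j_1,\ldots,j_s\},\\
\Big|\sum_lb_l(M^0_{2,k})_{j_l}\Big|+\Big|\sum_l\tau t_{j_l}(M^0_{2,k})_{j_l}\Big|&\le C_1\tau&&\text{for }k\in P\cup\{j_1,\ldots,j_s\}.
\end{aligned}
\end{equation}
This definition does not involve $J$ or $J'$. We claim that, except with probability $O(s\rho)$, the placement $a$ is balanced for the computed $\omega$ and
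\[
P=\{k\in D(\omega):\tn{M^0_{2,k}}_2\le30\}.
\]

Cut $J$ into $\lfloor N/s\rfloor$ consecutive blocks of length $s$, ignoring any remainder. We first show that every block is balanced. Condition on $J'$ and on $J$ as a multiset, which determine $(\omega,P)$. Each block is then a sample without replacement from the list $J$. Since $s^2\le N$, its law is at most twice the law of $s$ independent draws from $\mu$.

Consider independent draws and a fixed $k\in P$. The $l$th term of each sum in the second line of \eqref{eq:bal} has $\psi_2$-norm at most $30|b_l|/\sqrt n$ and mean at most $30|b_l|/n$ in absolute value. This follows from the definition of the seminorm and from $\tau\le|b_l|$. The means add up to at most $30\sqrt s/n\le30/\sqrt n$. By the tail bound for sums of independent sub-Gaussian variables, each sum exceeds $C_1\tau/2$ with probability at most $p^{-4}$. For $k=j_h$, condition on $j_h$. The $h$th term vanishes, and $k$ is a control, so \eqref{eq:weights} gives the same bound for all three sums. A union bound over $k$ and the blocks shows that all blocks are balanced, except with probability $O(1/p)$.

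Now remove the conditioning on the lists. The blocks are independent and uniform on $\{1,\ldots,p\}^s$. The number of pairs $(\omega,P)$ with $|D(\omega)|\le6\rho^2p$ is at most
\[
\exp(5n\log p+6\rho^2p)\le\exp(11\rho^2p).
\]
Suppose that more than a fraction $24s\rho$ of all sequences are unbalanced for a given pair. Then all blocks are balanced for it with probability at most $\exp(-24s\rho\lfloor N/s\rfloor)\le\exp(-12\rho^2p)$. So, outside a further event of probability $e^{-\rho^2p}\le1/p$, the unbalanced fraction for the computed pair is at most $24s\rho$. Finally, $a$ is independent of the reference sample and the lists, and its law is at most twice the uniform law on sequences. This proves the claim.

\medskip\noindent\emph{Step 5: comparison with the real sample.}
Fix $a,J,J'$ with $\A\cap\Cc=\emptyset$. Write $\langle h\rangle_g=n^{-1}\sum_{i\in I_g}\omega_ih_i$ and $G_i^\perp=G_i-\zeta_i\beta$. Expanding $x_i=G_i^\perp+U_i\beta$ gives
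\begin{equation}\label{eq:exp}
\theta=\theta^0+\hat\kappa_1\beta,\qquad
V_2=V_2^0-\hat\kappa_2\beta\beta^\top+\beta q^\top+q\beta^\top,
\end{equation}
where $\hat\kappa_1=\langle d\rangle_1$, $\hat\kappa_2=\langle\zeta^2-U^2\rangle_2$ and $q=\langle d\,G^\perp\rangle_2$. The following hold outside a further event of probability $O(\rho)$.
\begin{itemize}
\item[(i)] $\hat\kappa_g=\kappa_g+O(\sqrt\delta)$ for $g=1,2$, and $n^{-1}\sum_{i=1}^nd_i^2\le3$.
\item[(ii)] $|(\langle G\rangle_1)_k|\le\tau$ and $|q_k|\le\tau$ for all $k\notin\Cc$.
\item[(iii)] $\langle(G^\top\Delta)^2\rangle_2\ge(m_2-C\delta)\|\Delta\|_2^2-C\tau^2\|\Delta\|_1^2/\delta$ for all $\Delta$ that vanish on $\Cc$.
\item[(iv)] $\tn{q}_2\le10$.
\end{itemize}

For (i), let $h$ be one of $U,\zeta,U^2,\zeta^2$. Let $\chi_i$ indicate that row $i$ would belong to group $g$ without contamination. By Bernstein's inequality, $n^{-1}\sum_i\chi_ih_i$ is within $C\tau$ of its mean, and $n^{-1}\sum_i|h_i|\I(|h_i|>\delta^{-1/2})\le C\sqrt\delta$. The numbers $\chi_i-\omega_i\I(i\in I_g)$ lie in $[0,1]$ and add up to at most $2\delta n$. Thus $\langle h\rangle_g$ differs from $n^{-1}\sum_i\chi_ih_i$ by $O(\sqrt\delta)$. The last assertion holds because the $d_i$ are independent $N(0,2)$.

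For (ii), the weights depend on the $G_i$ only through the control columns. Given the weights, the groups and the control columns, $(\langle G\rangle_1)_k$ is centered Gaussian with variance at most $1/n$. Given also the $U_i$ and $\zeta_i$, the variable $q_k$ is centered Gaussian with variance at most $n^{-2}\sum_id_i^2\le3/n$. A union bound applies.

For (iii), put $k_0=\lfloor\delta^2/\tau^2\rfloor\ge1$ and consider $E=\langle GG^\top-I\rangle_2$ outside the control columns. Condition on the weights and groups. Bernstein's inequality and a net of each coordinate sphere show that every principal submatrix of order at most $2k_0$ has norm at most $C\sqrt{k_0\log p/n}\le C\delta$. Split $\Delta$ into blocks of $k_0$ entries in decreasing order of magnitude. Their Euclidean norms add up to at most $\|\Delta\|_2+\|\Delta\|_1/\sqrt{k_0}$. Hence $|\Delta^\top E\Delta|\le C\delta(\|\Delta\|_2^2+\|\Delta\|_1^2/k_0)$. It remains to note that $\langle1\rangle_2\ge m_2-2\delta$.

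For (iv), we have $q_j=n^{-1}\sum_{i\in I_2}\omega_id_iG_{ij}$ for $j$ in $J$, and here the weights do depend on the $G_{ij}$. However, the constraints for group 2 involve only the products $G_{ij}G_{ik}$ with $j,k\in\Cc$. Multiplying the control part of each clean row in $R_2$ by an independent uniform sign $\sigma_i$ preserves the law of the data, and it leaves $\omega$, $t$ and $d_i$ unchanged. The contraction principle \cite[Theorem 4.4]{LT91} states that, for any seminorm, fixed vectors $v_i$, fixed $|\omega_i|\le1$ and $\lambda>0$,
\[
\Pr\Big(\Big\|\sum_i\sigma_i\omega_iv_i\Big\|>\lambda\Big)\le2\Pr\Big(\Big\|\sum_i\sigma_iv_i\Big\|>\lambda\Big).
\]
At the cost of a factor of two, we may therefore replace the weights by one. Given the $d_i$, the resulting entries are independent Gaussians with variance at most $3/n$, and \eqref{eq:gauss} gives (iv).

The rest of the proof is deterministic.

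\medskip\noindent\emph{Step 6: screening and the pilot.}
By \eqref{eq:small}, \eqref{eq:regular}, \eqref{eq:exp} and (i),
\begin{equation}\label{eq:theta}
\theta_k=\hat\kappa_1\beta_k+\tau t_k=\{\kappa_1+O(\sqrt\delta)\}\beta_k\qquad(k\in\A).
\end{equation}
In particular, $|\theta_k|\ge\kappa b_{\min}/2\ge\tau/\delta$. For $k\in\A$, the vector $M_{2,k}$ agrees with $M^0_{2,k}+\beta_kq$ on $J$. So $\tn{M_{2,k}}_2\le30$ by \eqref{eq:regular} and (iv). Thus $\A\subset S$. Also $S\setminus\A\subset P$, because the two samples agree outside $\A$. The vector $w^*=\theta_\A$ has norm at most one, so it lies in $\mathcal W$.

By \eqref{eq:regular} and the first line of \eqref{eq:bal}, $\beta^\top V_1^0\beta\le1+\delta+C_1\tau\|\beta\|_1\le C$. By (i), $\beta^\top V_1\beta\le2\beta^\top V_1^0\beta+6\le C$. For any $\omega'$ allowed in the pilot, the Cauchy--Schwarz inequality then gives
\[
\beta^\top u(\omega')\ge\beta^\top\theta-(\delta\,\beta^\top V_1\beta)^{1/2}-\tau\|\beta\|_1\ge\hat\kappa_1-C\sqrt\delta .
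\]
One allowed choice is $\omega_i'=\omega_i\I(i\in I_1)$. For it, $\theta(\omega')=\hat\kappa_1\beta+\langle G\rangle_1$, so (ii) gives $\|u(\omega')\|_2\le\hat\kappa_1$. The minimizer therefore has $\|u\|_2\le\hat\kappa_1$, and consequently $\|u-\hat\kappa_1\beta\|_2^2\le C\sqrt\delta$. Projection on $\mathcal B$ does not increase the distance to $w^*$. Together with \eqref{eq:theta}, this yields
\begin{equation}\label{eq:pilot}
\|w_0-w^*\|_2+\|\bar w-\beta\|_2\le C\delta^{1/4},\qquad |\bar w_k|\le C|\theta_k| .
\end{equation}

\medskip\noindent\emph{Step 7: every approximately stationary point identifies $\A$.}
Let $k\in S$. By the first form of \eqref{eq:theta} and the second line of \eqref{eq:bal},
\[
(V_2^0w^*)_k=(V_2^0)_{kk}\,\theta_k\,\I(k\in\A)+O(\tau).
\]
By \eqref{eq:theta}, $\beta_k\,\beta^\top w^*=\{1+O(\sqrt\delta)\}\theta_k\,\I(k\in\A)$. By (ii) and \eqref{eq:small}, $|q^\top w^*|\le C\delta$ and $|q_k\,\beta^\top w^*|\le\tau$. Recall that $\tau\le\delta|\theta_k|$ on $S$. Substituting in \eqref{eq:exp}, we obtain
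\[
\frac{(V_2w^*)_k}{\theta_k}\le m_2-\kappa+C\sqrt\delta\quad(k\in\A),\qquad
\Big|\frac{(V_2w^*)_k}{\theta_k}\Big|\le C\delta\quad(k\in S\setminus\A).
\]
By \eqref{eq:pilot}, the last term of \eqref{eq:obj} contributes $O(\delta^{1/4})|\theta_k|$ to $\nabla_k\Lc(w^*)$. Hence $\nabla_k\Lc(w^*)/\theta_k$ is at most $-\kappa/8$ on $\A$ and at least $\kappa/8$ on $S\setminus\A$.

Write $\hat w_k=z_k\theta_k$, and put
\[
\Delta=\hat w-w^*,\qquad \eta=\sum_{k\in S}\theta_k^2\,|z_k-\I(k\in\A)| .
\]
The signs just found give $\nabla\Lc(w^*)^\top\Delta\ge\kappa\eta/8$. Both points lie in $\mathcal W$, so $\eta\le2$. Also $\|\Delta\|_1\le\delta\eta/\tau$, and therefore $\tau^2\|\Delta\|_1^2/\delta\le2\delta\eta$.

The outliers add a positive semidefinite matrix to $V_2^0$, so (iii) bounds $\Delta^\top V_2^0\Delta$ from below. By (ii), $2|\beta^\top\Delta|\,|q^\top\Delta|\le\delta\|\Delta\|_2^2+\tau^2\|\Delta\|_1^2/\delta$. Using \eqref{eq:exp}, and then $\hat\kappa_2\le1$ and \eqref{eq:pilot}, we find
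\[
\Delta^\top\nabla^2\Lc\,\Delta\ge\Big(\frac\kappa2-C\delta\Big)\|\Delta\|_2^2+(\bar w^\top\Delta)^2-\hat\kappa_2(\beta^\top\Delta)^2-C\delta\eta\ge-C\delta\eta .
\]
It follows from \eqref{eq:stat} that
\[
\frac1n\ge\nabla\Lc(\hat w)^\top\Delta=\nabla\Lc(w^*)^\top\Delta+\Delta^\top\nabla^2\Lc\,\Delta\ge\frac{\kappa\eta}{16}.
\]
On $S$ we have $\theta_k^2\ge16\log p/(n\delta^2)$. Hence $|z_k-\I(k\in\A)|\le\delta^2/(\kappa\log p)<1/2$ for every $k\in S$, and $\widehat\A=\A$. Finally, $\|\theta_\A-\hat\kappa_1\beta\|_2\le\tau\sqrt s$ and $\hat\kappa_1\ge\kappa/2$, so $\|\hat\beta-\beta\|_2\le4\tau\sqrt s/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]\quad\\
Let $f$ be the Cauchy density and $f_Y$ the density of $Y$. Let $P_0$ be the law under which $X$ and $Y$ are independent with their correct marginals. The clean law $P_a$ has density $\ell(\beta^\top x,y)$ with respect to $P_0$, where $\ell(z,y)=f(y-\tanh z)/f_Y(y)$. Since $|(\log f)'|\le1$, the function $\ell$ is bounded above and away from zero, and it is Lipschitz in $z$ uniformly in $y$.

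Order the coefficients so that $|b_s|=b_{\min}$. If $a$ and $a'$ differ only in the last entry, their densities differ by at most $Cb_{\min}(|x_{a_s}|+|x_{a'_s}|)$. Their Kullback--Leibler divergence is thus at most $Cb_{\min}^2$, and their total variation distance is at most $Cb_{\min}$.

\medskip\noindent(a) Reveal $a_1,\ldots,a_{s-1}$. By Fano's inequality, the probability of finding $a_s$ is at most $(Cnb_{\min}^2+\log2)/\log(p-s+1)$. For small $c$ this is at most $1/2+o(1)$.

\medskip
In the other two parts, each row is replaced independently with probability $\varepsilon'=\varepsilon/2$. Capping the number of replacements at $\varepsilon n$ changes the law of the sample by $o(1)$ in total variation.

\medskip\noindent(b) Reveal $a_1,\ldots,a_{s-1}$ and pair the remaining columns, leaving out at most one. For two placements $a,a'$ whose last entries are paired, the measure $(1-\varepsilon')\max(P_a,P_{a'})$ has mass at most $(1-\varepsilon')(1+Cb_{\min})\le1$. Any probability measure that dominates it can be written both as $(1-\varepsilon')P_a+\varepsilon'Q_a$ and as $(1-\varepsilon')P_{a'}+\varepsilon'Q_{a'}$, with $Q_a$ and $Q_{a'}$ probability measures. With these outlier laws, the two placements give identically distributed data.

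\medskip\noindent(c) By symmetry, take $b_1=(1-b_2^2)^{1/2}$. For $j\ne k$ define
\[
D_{jk}(x,y)=\ell(b_1x_j+b_2x_k,y)-\ell(x_j,y).
\]
Under $P_0$ and given $y$, this variable is centered, and $|D_{jk}|\le Cb_{\min}(|x_j|+|x_k|)$.

Independently of $a$, draw for every column $j$ an independent uniform partner $k(j)\ne j$, and put $T=\sum_jD_{j,k(j)}$. With probability $1-o(1)$, no column is chosen more than $\log p$ times. The $p$ pairs $\{j,k(j)\}$ then split into $O(\log p)$ matchings. Within a matching, the summands are independent given $y$. By the triangle and Cauchy--Schwarz inequalities, the sub-Gaussian norm of $T$ under $P_0$ is at most
\[
Cb_{\min}\sqrt{p\log p}\le Cc\,\varepsilon/\sqrt{\log(np)} .
\]
For small $c$, the function $\varepsilon'+(1-\varepsilon')T$ has mean $\varepsilon'$, and its negative part has mean at most $(np)^{-2}$. Draw the outliers from the density proportional to its positive part. They are oblivious. The density of a contaminated observation is within $2(np)^{-2}$, in $L^1(P_0)$, of
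\[
\varepsilon'+(1-\varepsilon')\Big\{\ell(x_{a_1},y)+D_{a_1,a_2}+\sum_jD_{j,k(j)}\Big\}.
\]
This function is unchanged when $a_2$ and $k(a_1)$ are exchanged. The exchange preserves the joint law of the placement and the partners. It changes $\A$ unless $a_2=k(a_1)$, which has probability $1/(p-1)$. Outside an event of probability $o(1)$, it changes the law of the whole sample by $o(1)$ in total variation. So no selector succeeds with probability above $1/2+o(1)$.
\end{proof}

\end{document}
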